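# S-DIGing on K-Means: A Residual Floor Whose Exponent Is Set by Lloyd's Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the stochastic gradient tracking algorithm S-DIGing on distributed K-means clustering, an application that its convergence theory does not cover. Each agent holds $q$ points from a continuous distribution, and the step-size is $\alpha=q^{-\theta}$ with $0<\theta<1$. We show that the gradient table can regenerate the noise it is meant to remove. Let $\beta$ be the local linear rate of Lloyd's algorithm. In every dimension, if $n$ is an integer with $2n\beta>1$ and $\theta<1/n$, the mean residual stays above $\alpha^{n+o(1)}$ for a superpolynomial number of iterations. We also prove an upper bound, which matches on the real line. There the exponent is exactly $n=\lceil 1/(2\beta)\rceil$, unless $1/(2\beta)$ is an integer, and the critical step-size is $q^{-1/n}$. The results hold for every connected network and every allocation of the data, and they include centralized SAGA.

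## I. Introduction

Learning problems over networks often involve so much data that an agent cannot afford a full local gradient at each iteration. Variance reduction addresses this by storing old component gradients and refreshing them one at a time. Li et al. [1] combined the DIGing algorithm [2] with the SAGA table [3] to obtain S-DIGing. They analyzed it for smooth, strongly convex components, and they also reported that it runs faster than DIGing on a K-means problem with 30 points per agent. A K-means gradient jumps whenever a point changes cluster, and on a large data set these jumps are closely spaced. It is natural to ask whether the table still removes the variance in that situation.

The existing theory of table-based methods relies on smooth components. It gives linear rates under strong convexity [4], [5] and under the Polyak–Łojasiewicz condition [6]. Poon et al. [7] prove finite identification for SAGA, but their nonsmooth term is handled by a proximal step and never enters the table. Decentralized subgradient methods [8] allow nonsmooth losses, but their convergence theory does not determine the accuracy of a table at a fixed step-size.

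For K-means itself, Tang and Monteleoni [9] obtain an $O(1/k)$ rate with decreasing step-sizes, and Zhao et al. [10] report speedups for a variance-reduced variant. Kar and Swenson [11] and Armacki et al. [12] prove convergence of distributed methods that use full local data and a consensus penalty.

In this work, we bound the accuracy of S-DIGing on K-means from both sides. To our knowledge, neither bound was known even for one agent. The contributions are as follows.

1. If $2n\beta>1$ and $\theta<1/n$, then at least $q^{1-\varepsilon}\alpha^n$ stored labels are wrong at every iteration, for a stretched-exponential time (Theorem 2). DIGing has no such floor.
2. If $2(n-1)\bar\beta<1$, where $\bar\beta$ is a constant comparable to $\beta$, then the mean residual is $O(\alpha^n+(\log q)/q)$ after $O(\log q)$ passes over the data (Theorem 1).
3. On the line $\bar\beta=\beta$, so the exponent is an explicit step function of Lloyd's rate (Corollary 1).

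Section II states the problem and Section III the algorithm. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $\omega=(\log q)/q$. Limits are taken as $q\to\infty$, and inequalities are asserted for large $q$. The positive constants $c,C$ may change from line to line. They do not depend on $q$, the iteration or the allocation. We write $\mathbb E_k$ for expectation given the data and all samples drawn before iteration $k$, and $\Delta Y=Y_{k+1}-Y_k$. The index $k$ is often omitted.

## II. Problem Definition

### A. Problem Formulation

There are $m\ge1$ agents and $N=mq$ points $p_h\in\mathbb R^d$. Agent $i$ owns an index set $\mathcal H_i$ of size $q$, and $i(h)$ is the owner of $h$. The allocation may depend on the points in any way. The agents seek $K\ge2$ centers $x=(x(1),\dots,x(K))$ minimizing

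$$f(x)=\frac1N\sum_{h=1}^N\frac12\min_l|x(l)-p_h|^2 .$$

The *label* $\lambda_h(x)$ is the smallest minimizing index $l$. Let $\Pi_l$ be the projection of $\mathbb R^{Kd}$ onto block $l$, and let $\mathbf p=(p,\dots,p)$. The component gradient is $G_h(x)=\Pi_{\lambda_h(x)}(x-\mathbf p_h)$.

**Assumption 1.** The mixing matrix $W$ is symmetric and stochastic, has a positive diagonal, and has a connected graph.

Let $P$ be a distribution with density $\rho$. Let $x^*$ consist of distinct centers, each the mean of its Voronoi cell, and suppose the cells have masses $P_l>0$. For $l\ne l'$ put

$$\psi_{ll'}(x,p)=\tfrac12|x(l)-p|^2-\tfrac12|x(l')-p|^2,\qquad v_{ll'}(p)=\nabla_x\psi_{ll'}(x^*,p)=(\Pi_l-\Pi_{l'})(x^*-\mathbf p).$$

The bisector $\Sigma_{ll'}=\{p:\psi_{ll'}(x^*,p)=0\}$ contains the common face $\Gamma_{ll'}$ of the two cells. On each face with $l<l'$, let $v=v_{ll'}$, and let $\mu$ be surface measure weighted by $\rho(p)/|x^*(l)-x^*(l')|$. For $d=1$, surface measure means counting measure. Define

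$$A=\sum_lP_l\Pi_l,\qquad B=\int vv^\top d\mu,\qquad H=A-B,\qquad \beta=\text{largest eigenvalue of }A^{-1}B .$$

The matrix $H$ is Pollard's Hessian of the population objective [13]. The matrix $A^{-1}B$ is the Jacobian of Lloyd's map at $x^*$, so $\beta$ is Lloyd's local linear rate.

**Assumption 2.** The points are i.i.d. from $P$. The density is bounded, compactly supported, and Lipschitz within some positive distance of the faces. Also $0<\beta<1$.

**Assumption 3.** There is a unit vector $\varphi$ with $B\varphi=\beta A\varphi$ such that, for all $l\ne l'$, the function $\varphi^\top v_{ll'}$ is not identically zero on $\Sigma_{ll'}$.

**Assumption 4.** All agents start at a fixed point $x_0$ sufficiently close to $x^*$. The labels given by $x_0$ and $x^*$ differ on a set of positive probability.

Assumption 3 says that the slowest mode of Lloyd's algorithm moves every bisector. It is needed only for the lower bound.

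A *block norm* has the form $\|u\|=\sum_l\|u(l)\|_l$, with arbitrary norms on the blocks. Let $\bar\beta$ be the infimum of the numbers $b$ for which some block norm satisfies

$$\int|v^\top u|\,\|v\|\,d\mu\le b\,\|Au\|\qquad\text{for all }u.\tag{1}$$

Then

$$\beta\le\bar\beta\le\sqrt{2Kd}\,\beta.\tag{2}$$

For the first inequality, take $u=\varphi$. For the second, take $\|u\|=\sum_lP_l^{-1/2}|u(l)|$. Since $v$ has only two nonzero blocks, Cauchy–Schwarz bounds the left side of (1) by $(u^\top Bu)^{1/2}(2\operatorname{tr}A^{-1}B)^{1/2}\le\sqrt{2Kd}\,\beta\|Au\|$.

### B. Problems of Interest

*1) Two clusters in any dimension.* Assumption 3 is automatic, because $\int(\varphi^\top v)^2d\mu=\beta\varphi^\top A\varphi>0$.

*2) Scalar quantization.* Let $d=1$ and let $\rho$ be positive at the $K-1$ cell boundaries. On $\Sigma_{ll'}$ the two nonzero coordinates of $v_{ll'}$ are equal. Hence $A^{-1}B$ is nonnegative and irreducible, $\varphi$ can be taken positive, and Assumption 3 holds. Take $\|u\|=\sum_l\varphi(l)|u(l)|$, and let $u^+$ have coordinates $|u(l)|$. The left side of (1) is at most $\varphi^\top Bu^+=\beta\|Au\|$. Thus $\bar\beta=\beta$.

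## III. Algorithm Development

### A. Review of S-DIGing

Each index $h$ has a stored point $z^h_k$, with $z_0^h=x_0$. At iteration $k$, each agent $i$ independently draws $t=t_k^i$ uniformly from $\mathcal H_i$, computes

$$g_k^i=G_t(x_k^i)-G_t(z_k^t)+\frac1q\sum_{h\in\mathcal H_i}G_h(z_k^h),$$

and sets $z_{k+1}^t=x_k^i$. With the agents' variables stacked and $y_0=g_0$, the iteration of [1] is

$$x_{k+1}=Wx_k-\alpha y_k,\qquad y_{k+1}=Wy_k+g_{k+1}-g_k.\tag{3}$$

We take $\alpha=q^{-\theta}$ with a fixed $\theta\in(0,1)$. For $m=1$ this is SAGA.

Let $\hat x$ minimize $f$ over the closed ball of a small fixed radius $\epsilon_0$ about $x^*$. Entry $h$ is *wrong* if $\lambda_h(z_k^h)\ne\lambda_h(\hat x)$, and $M_k$ is the number of wrong entries. We average the residual used in [1] over roughly the last pass:

$$R_k=\frac1q\sum_{s<k}\Big(1-\frac1q\Big)^{k-1-s}\,\mathbb E\min\Big\{1,\frac1m\sum_i|x_s^i-\hat x|\Big\}.$$

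Here $\mathbb E$ refers to the sampled indices, with the data fixed.

### B. Error Dynamics

For a family $(c_h)$, write $\overline c=\frac1N\sum_hc_h$ and $[c]=\frac1m\sum_ic_{t_k^i}$, so that $\mathbb E_k[c]=\overline c$. Let $\hat\Pi_h=\Pi_{\lambda_h(\hat x)}$ and $\hat A=\overline{\hat\Pi}$. Then

$$G_h(x)-G_h(\hat x)=\hat\Pi_h(x-\hat x)-J_h(x),\qquad J_h(x)=(\hat\Pi_h-\Pi_{\lambda_h(x)})(x-\mathbf p_h).\tag{4}$$

Let $\bar x_k$ be the network average, and put

$$u=\bar x_k-\hat x,\qquad D_h=G_h(x_k^{i(h)})-G_h(\hat x),\qquad \xi_h=G_h(z_k^h)-G_h(\hat x),\qquad a=|u|+\overline{|D|}+\overline{|\xi|}.$$

Lemma 1 below gives $\overline{G(\hat x)}=0$. Averaging (3) therefore yields

$$\Delta u=-\alpha\big([D]-[\xi]+\overline\xi\big).\tag{5}$$

A sampled entry $\xi_h$ is overwritten by $D_h$. For any function $\Psi$, this gives

$$\mathbb E_k\Delta\big(q\,\overline{\Psi(\xi)}\big)=\overline{\Psi(D)}-\overline{\Psi(\xi)}.\tag{6}$$

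To control disagreement, put $\tilde g^i=g^i-\frac1q\sum_{\mathcal H_i}G_h(\hat x)$ and $s=y-\tilde g$. Then $s_{k+1}=Ws_k-(I-W)\tilde g_k$ and $\sum_is^i_k=0$. The pair $\big((x_k^i-\bar x_k)_i/\alpha,\ s_k\big)$ obeys a linear recursion driven by $\tilde g_k$. Its matrix is block triangular with diagonal blocks $W$, does not involve $\alpha$, and has spectral radius below one on vectors of zero sum. Consequently, for suitable constants,

$$\max_i|x_k^i-\bar x_k|\le\alpha e_k,\qquad\text{where } e_0=C,\quad e_{k+1}=(1-c)e_k+C\sum_i|\tilde g_k^i|.\tag{7}$$

In particular, $\mathbb E_k\Delta e\le-ce+Ca$.

### C. Branching Interpretation of S-DIGing

This subsection is heuristic and is not used in the proofs.

A sampled entry of size one moves $u$ by about $\alpha$. The displacement lasts about $1/\alpha$ iterations and is copied into that many entries. These entries later produce displacements of size $\alpha^2$, and so on. Each generation reduces the sum of squared errors by a factor of order $\alpha$, which explains the success of the table on smooth problems.

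The sum of absolute errors, however, does not decrease until displacements begin to overlap. The number of points that cross a face is proportional to the absolute displacement. Each generation therefore mislabels about $\beta$ points, and each such point causes two unit jumps: one when it is written and one when it is corrected.

If the fraction of wrong entries is much less than $\alpha^n$, then $n$ generations are free of overlap. The reproduction number is then at least $2n\beta$.

## IV. Convergence Analysis

### A. Supporting Lemmas

Call a point $p$ *$\epsilon$-blind* if $|\psi_{ll'}(x^*,p)|\le\epsilon$ and $|\varphi^\top v_{ll'}(p)|\le\epsilon$ for some $l\ne l'$.

**Lemma 1.** *Fix a block norm and a small $\epsilon_0$. With probability tending to one, the data satisfy the following for all $\epsilon\le\epsilon_0$ and all $x,x'$ within $\epsilon$ of $x^*$.*

*(i) The fraction of points labelled differently by $x$ and $x'$ is at most $C(|x-x'|+\omega)$. The fraction that are also $\epsilon$-blind is at most $C(\epsilon|x-x'|+\omega)$.*

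*(ii) $|\hat x-x^*|\le q^{-1/5}$, $\ \overline{G(\hat x)}=0$, and $\hat A=A+O(q^{-1/5})$.*

*(iii) If $\epsilon\ge q^{-1/5}$ and $u=x-\hat x$, then*

$$\overline{J(x)}=Bu+O(\epsilon|u|+\omega/\epsilon),\qquad \overline{\|J(x)\|}=\int|v^\top u|\,\|v\|\,d\mu+O(\epsilon|u|+\omega/\epsilon).$$

*Proof.* Fix $l\ne l'$. Let $\mathcal S$ be the set of points with label $l$ under $x'$ and label $l'$ under $x$. Describe $p$ by its projection $p'$ on $\Sigma_{ll'}$ and its signed distance $t$ toward $x^*(l')$. The set $\psi_{ll'}(x,\cdot)=0$ is a graph $t=t_x(p')$. Implicit differentiation gives, uniformly on bounded sets,

$$t_x=O(\epsilon),\qquad t_{x'}(p')-t_x(p')=\frac{v_{ll'}(p')^\top(x-x')}{|x^*(l)-x^*(l')|}+O(\epsilon|x-x'|).$$

The set $\mathcal S$ lies in the wedge $t_x\le t\le t_{x'}$. If a fixed affine function is not identically zero on $\Sigma_{ll'}$, then the part of the wedge where it is $O(\epsilon)$ has probability $O(\epsilon|x-x'|)$.

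This applies to $\psi_{ll''}(x^*,\cdot)$ for $l''\ne l,l'$, since the centers are distinct. Outside those parts and a null set, a point of the wedge lies in $\mathcal S$ exactly when $p'\in\Gamma_{ll'}$. Hence, for a fixed Lipschitz function $\chi$,

$$\int_{\mathcal S}\chi\,dP=\int_{\Gamma_{ll'}}\chi\,\big(v_{ll'}^\top(x-x')\big)_+\,d\mu+O(\epsilon|x-x'|).\tag{8}$$

By Assumption 3, for every pair of labels one of the two affine functions defining blindness is not identically zero on $\Sigma_{ll'}$. The blind part of $\mathcal S$ therefore has probability $O(\epsilon|x-x'|)$.

We pass to the empirical measure $P_N$ by the relative deviation inequality of Vapnik and Chervonenkis [14, Sec. 5]. For a class of finite VC dimension, with probability at least $1-1/N$, every set $\mathcal S'$ in the class satisfies

$$|P_N(\mathcal S')-P(\mathcal S')|\le C\sqrt{P(\mathcal S')\,\omega}+C\omega .$$

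Apply this to the sets $\mathcal S$, their blind parts, and their intersections with the nested level sets of $\chi$. This proves (i). Integrating over the levels shows that (8) holds for $P_N$ with an additional error $O(\epsilon|x-x'|+\omega/\epsilon)$.

Take $x'=x^*$ and $\chi=v_{ll'}$ in (8), and sum over ordered pairs. By the population version of (4), the population objective has gradient $H(x-x^*)+O(|x-x^*|^2)$. Since $H\succ0$, it grows quadratically on the ball. Hoeffding's inequality on a net shows that $f$ differs from it by $O(\sqrt\omega)$ uniformly. Hence $|\hat x-x^*|=O(\omega^{1/4})$.

The quadratic obtained by freezing the labels at $\hat x$ majorizes $f$ and agrees with it at $\hat x$. Its gradient $\overline{G(\hat x)}$ therefore vanishes. The estimate for $\hat A$ follows from (i) and Hoeffding's inequality. Finally, take $x'=\hat x$. On $\mathcal S$ we have $J_h(x)=v_{ll'}(p_h)+O(\epsilon)$, so the choices $\chi=v_{ll'}$ and $\chi=\|v_{ll'}\|$ give (iii). ∎

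We need one further property of the data. Choose a set of positive probability with label $l$ under $x^*$ and label $l'\neq l$ under $x_0$. On this set,

$$\varphi^\top\big(G_h(x_0)-G_h(x^*)\big)=-\varphi^\top v_{ll'}(p_h)+\varphi^\top\Pi_{l'}(x_0-x^*).$$

This is a nonzero affine function of $p_h$ when $x_0$ is close to $x^*$. By the law of large numbers and Lemma 1, with probability tending to one,

$$\text{at least }cq\text{ initial entries are wrong and satisfy }|\varphi^\top\xi_h|\ge c.\tag{9}$$

Call a data set *good* if it satisfies Lemma 1 and (9). From now on the data are good and fixed.

While the iterates stay in the $\epsilon_0$-ball, $D$, $\xi$ and $e$ are bounded. Write $J_h=J_h(\bar x_k)$. By (4), (7) and Lemma 1,

$$\overline{|D-\hat\Pi u+J|}\le C(\alpha e+\omega),\qquad \overline{|D|}\le C(|u|+\alpha e+\omega),\qquad \overline D=Hu+O(\mathcal E).\tag{10}$$

Here $\mathcal E=\epsilon|u|+\alpha e+\omega/\epsilon$, for any $\epsilon$ with $\max\{q^{-1/5},|\bar x_k-x^*|\}\le\epsilon\le\epsilon_0$. We fix $\epsilon_0$ so small that the term $C\epsilon_0|u|$ in (10) is at most $\frac12\lambda_{\min}(H)|u|$, and we require $|x_0-x^*|\le\epsilon_0/2$.

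Each entry is refreshed with probability $1/q$ per iteration, so Lemma 1(i) also gives

$$\mathbb EM_k\le N\exp(-k/q)+Cq(R_k+\omega).\tag{11}$$

Put $k_0=\lceil\sqrt{q/\alpha}\,\rceil=o(q)$ and $T=\exp(q^{\theta/4})$. Let $\tau$ be the first $k$ at which $\max_i|x_k^i-x^*|$ exceeds $\epsilon_0$ (if $k<k_0$) or $\alpha^{1/6}$ (if $k\ge k_0$).

**Lemma 2.** $\Pr(\tau\le T)\le1/T$.

*Proof.* Until the first exit from the $\epsilon_0$-ball, (5) and (10) give

$$u_{k+1}=(I-\alpha H)u_k+\alpha\,O(\mathcal E)+\alpha\mathcal N_k,$$

where $\epsilon=\epsilon_0$ and the $\mathcal N_k$ are bounded martingale differences. Set $\mathcal N_k=0$ from the exit on. Define $u'_0=0$ and $u'_{k+1}=(I-\alpha H)u'_k+\alpha\mathcal N_k$.

Azuma's inequality gives $\Pr(|u'_k|>\alpha^{1/4})\le C\exp(-c\alpha^{-1/2})$. Outside an event of probability $1/T$, we thus have $|u'_k|\le\alpha^{1/4}$ for all $k\le T$. Then

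$$|u_{k+1}-u'_{k+1}|\le(1-c\alpha)|u_k-u'_k|+C\alpha^{5/4},$$

so $|u_k|\le(1-c\alpha)^k|u_0|+C\alpha^{1/4}$ up to and including the exit time. Since $\alpha k_0\ge q^{(1-\theta)/2}$, the claim follows from (7) and Lemma 1(ii). ∎

### B. Upper Bound

**Theorem 1.** *Let Assumptions 1–4 hold, and let $n\ge1$ be an integer with $2(n-1)\bar\beta<1$. For good data and $Cq\log q\le k\le T$,*

$$R_k\le C\Big(\alpha^n+\frac{\log q}q\Big),\qquad \mathbb EM_k\le C(q\alpha^n+\log q).$$

*Proof.* Choose a block norm and $b$ satisfying (1) with $2(n-1)b<1$. Choose $\gamma\in(0,1/4]$ with $2(n-1)b(1-2\gamma)^{-n}<1$. The number $\epsilon$ will be a small constant. Until the last step, $C$ does not depend on it.

Fix the final time $k_1$. For an adapted $Y\ge0$, put

$$\langle Y\rangle=\frac\gamma q\sum_{k=k_0}^{k_1-1}\Big(1-\frac\gamma q\Big)^{k_1-1-k}\,\mathbb E\big(Y_k1\{k<\tau\}\big).$$

The weights sum to at most one, so $\langle Y\rangle^2\le\langle Y^2\rangle$. Suppose that $\mathbb E_k\Delta Y\le Y^+-Y^-$ for $k_0\le k<\tau$, where $Y,Y^\pm\ge0$. Summation by parts gives

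$$\langle Y^-\rangle\le\langle Y^+\rangle+\frac\gamma q\langle Y\rangle,\tag{12}$$

apart from a boundary term. That term is zero if $Y_{k_0}=0$. It is at most $q^{-5}$ if $Y_{k_0}\le C$ and $k_1\ge Cq\log q$. Below it is multiplied by at most $Cq$, which leaves it smaller than $\alpha\omega$, so we omit it.

For a table $\xi$ overwritten by values $D$, (6) and (12) give

$$\langle\overline{\Psi(\xi)}\rangle\le(1-\gamma)^{-1}\langle\overline{\Psi(D)}\rangle\qquad(\Psi\ge0).\tag{13}$$

*Step 1: first estimates.* Put $\mathcal R=\langle|u|\rangle+\omega$ and $\Theta=\epsilon\mathcal R+\omega/\epsilon$. By (10) and (13), $\langle a\rangle\le C(\mathcal R+\alpha\langle e\rangle)$. By (7) and (12), $\langle e\rangle\le C\langle a\rangle$.

Use (10) with $\epsilon_0$, together with $e\le C$ and $\omega\le\alpha$. This gives $\mathbb E_k\Delta|u|^2\le-c\alpha|u|^2+C\alpha^2a$. Therefore

$$\langle a\rangle+\langle e\rangle\le C\mathcal R,\qquad\langle\mathcal E\rangle\le C\Theta,\qquad\langle|u|^2\rangle\le C\alpha\mathcal R.\tag{14}$$

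*Step 2: generations.* At time $k_0$, set $u^0=u$ and $\xi^0=\xi$, and set $u^j=0$ and $\xi^j=0$ for $j\ge1$. Define

$$D^0_h=D_h-\hat\Pi_hu,\qquad D_h^j=\hat\Pi_hu^{j-1}\quad(j\ge1).$$

Overwrite the sampled entries of $\xi^j$ by $D^j$, and let

$$\Delta u^j=-\alpha[\hat\Pi]u^j+\alpha\big([\xi^j]-\overline{\xi^j}\big)-\alpha[D^0]1\{j=0\}.$$

By (5) and induction, $u=\sum_ju^j$ and $\xi=\sum_j\xi^j$, with finitely many nonzero terms at each time. Separating mean and variance gives

$$\mathbb E_k\Delta|u^j|^2\le-c\alpha|u^j|^2+C\alpha^2\overline{|\xi^j|^2}+C\big(\alpha|\overline{D^0}|^2+\alpha^2\overline{|D^0|^2}\big)1\{j=0\}.$$

We have $\overline{|D^0|}+\overline{|D^0|^2}\le Ca$ and $|\overline{D^0}|^2\le C|u|^2+C\alpha(e+\omega)$. Hence (12)–(14) give, with $C$ independent of $j$,

$$\langle|u^j|^2\rangle\le(C\alpha)^{j+1}\mathcal R.\tag{15}$$

Let $L_j=\langle\overline{\|D^j\|}\rangle$. A block norm satisfies $\|w-\alpha[\hat\Pi]w\|=\|w\|-\alpha\|[\hat\Pi]w\|$ and $\mathbb E_k\|[\hat\Pi]w\|=\overline{\|\hat\Pi w\|}=\|\hat Aw\|$. Thus $L_{j+1}=\langle\|\hat Au^j\|\rangle$. Since $\alpha q\to\infty$, (12) and (13) give

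$$L_{j+1}\le\frac{1+1\{j=0\}}{1-2\gamma}L_j+C\langle|\overline{\xi^j}|\rangle.\tag{16}$$

The last term is at most $CL_j$ by (13). Hence $L_j\le C\mathcal R$ for $j\le n$.

*Step 3: the table averages are small.* We show that $\langle|\overline{\xi^j}|\rangle\le C\Theta$ for $j\le n$. We use correctors, as in the Poisson-equation method of stochastic approximation [15]. Put

$$\pi^0=-BH^{-1}u,\qquad \pi^1=u^0-\pi^0,\qquad \pi^j=u^{j-1}\quad(j\ge2).$$

Since $\overline{D^0}=-Bu+O(\mathcal E)$, in every case $\mathbb E_k\Delta\pi^j=-\alpha\big(\overline{D^j}+O(\mathcal E)\big)$. So $\vartheta=\overline{\xi^j}+\pi^j/(\alpha q)$ satisfies

$$\vartheta_{k+1}=\Big(1-\frac1q\Big)\vartheta_k+\frac1q\Big(\frac{\pi^j}{\alpha q}+O(\mathcal E)\Big)+\frac1q\mathcal N_k .$$

Here $\mathcal N_k$ is $[D^j]-[\xi^j]+\Delta\pi^j/\alpha$ minus its conditional mean. By (13)–(15), $\langle\mathbb E_k|\mathcal N_k|^2\rangle\le C\mathcal R$.

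Split $\vartheta$ into the response to $\mathcal N$ and the rest. Apply (12) to the squared norm of the first part and to the norm of the second. This gives

$$\langle|\overline{\xi^j}|\rangle\le C\sqrt{\mathcal R/q}+C\mathcal R/(\alpha q)+C\langle\mathcal E\rangle\le C\Theta .$$

*Step 4: conclusion.* By (1), (10) and Lemma 1(iii), $L_0\le b\langle\|\hat Au\|\rangle+C\Theta$. Use (16) for $u^0,\dots,u^{n-2}$ and (15) for the later generations:

$$\langle\|\hat Au\|\rangle\le2(n-1)b(1-2\gamma)^{-n}\langle\|\hat Au\|\rangle+C\Theta+C\sqrt{\alpha^n\mathcal R}.$$

The first coefficient is below one. Hence $\mathcal R\le C\epsilon\mathcal R+C\omega/\epsilon+C\sqrt{\alpha^n\mathcal R}$, and a small $\epsilon$ gives $\mathcal R\le C(\alpha^n+\omega)$. Finally,

$$R_{k_1}\le\gamma^{-1}\langle|u|+\alpha e\rangle+\Pr(\tau\le T)+\exp\big(-(k_1-k_0)/q\big).$$

Lemma 2 and (11) finish the proof. ∎

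### C. Lower Bound

We begin with a form of Hajek's exponential drift argument [16].

**Lemma 3.** *Let $Y$ be adapted, with $Y_{k_0}\ge L$, and let $\zeta>0$. Suppose that, before a stopping time $\tau^*$, we have $|\Delta Y|\le1/\zeta$, and $\mathbb E_k\Delta Y\ge\zeta\,\mathbb E_k(\Delta Y)^2$ whenever $Y_k\le L$. Then the probability that $Y_k<L-L'$ for some $k_0\le k\le\min\{\tau^*,T'\}$ is at most $(1+3T')\exp(-\zeta L')$.*

*Proof.* Consider $\exp(\zeta(L-Y_k))$, stopped at $\tau^*$. If $Y_k\le L$, its conditional mean does not increase, because $\exp(-t)\le1-t+t^2$ for $|t|\le1$. Otherwise its next value is at most $3$. Adding $3(T'-k)$ gives a nonnegative supermartingale, and the maximal inequality applies. ∎

Fix an integer $n$ with $2n\beta>1$ and $n\theta<1$. For $\sigma>0$ put

$$\Lambda=q^\sigma,\qquad\eta=\Lambda^{-8},\qquad\nu=\Lambda^{-16n-26}q\alpha^n,\qquad T'=\lfloor\exp\Lambda\rfloor,\qquad U=u/\alpha .$$

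Take $\sigma$ so small that $\alpha^{1/6}\le\eta^3$, $(1+\sigma)\theta<1$ and $\nu\ge\Lambda^{20}$. Then $T'\le T$. In this subsection, "blind" means $\Lambda^{-2}$-blind and $\mathcal E$ is taken with $\epsilon=\eta$. We condition on a history up to $k_0$ with $\tau>k_0$.

Suppose that $x,x'$ lie within $\alpha^{1/6}$ of $x^*$ and give a non-blind point different labels $l,l'$. Then $|\psi_{ll'}(x^*,p_h)|\le C\alpha^{1/6}$, so $|\varphi^\top v_{ll'}(p_h)|>\Lambda^{-2}$. Hence

$$|\varphi^\top(G_h(x)-G_h(x'))|\ge\Lambda^{-2}/2.\tag{17}$$

Call an entry *visible* if it is wrong and $|\varphi^\top\xi_h|\ge\Lambda^{-2}/2$. Call it *exceptional* if it is wrong and blind, or if it has not been overwritten since time $k_0$. By (17), up to time $\tau$ every wrong entry is visible or exceptional. Define

$$\mathcal M=q\,\overline{1\{\text{visible}\}},\qquad S=q\,\overline{|z-\hat x|^{1+\sigma}+1\{\text{exceptional}\}},\qquad \mathcal A=\alpha|U|^{1+\sigma}+\sqrt\alpha\,e+\frac{S+\mathcal M}q .$$

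Let $r^*$ be the fraction of indices that are not blind, have been overwritten since $k_0$, and satisfy $\lambda_h(x^{i(h)})\ne\lambda_h(z^h)$.

By (9) and $k_0=o(q)$, we have $\mathcal M_{k_0}\ge cq$. Let $\tau'$ be the smaller of $\tau$ and the first $k\ge k_0$ with $\mathcal M<\nu$. All one-step estimates below are for $k_0\le k<\tau'$, where $\mathcal A\ge\Lambda^{20}/q$.

For $t\ge0$ we have $t\le\Lambda t^{1+\sigma}+1/q$. It follows that

$$|u|\le\Lambda\alpha|U|^{1+\sigma}+\frac1q,\qquad q\overline{|\xi|}\le C\Lambda(S+\mathcal M),\qquad a\le C\Lambda\mathcal A,\qquad \alpha e+\frac\omega\eta\le C\Lambda^{-11}\mathcal A.\tag{18}$$

As in (6), $\mathbb E_k\Delta\mathcal M=r-\mathcal M/q$ and $\mathbb E_k\Delta S=r'-S/q$, where $r$ and $r'$ are the mean contributions of newly written entries. Lemma 1(i) gives the first two of the bounds

$$r\le C(|u|+\alpha e+\omega),\qquad r'\le C(|u|^{1+\sigma}+\Lambda^{-2}|u|+\alpha e+\omega),\qquad r^*\le r+\mathcal M/q.\tag{19}$$

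The third follows from (17), since one of two different labels must be wrong.

The next lemma shows that the visible entries control all other errors.

**Lemma 4.** *There are constants $\kappa,C_0,C_1\ge1$ such that $Z=|U|^{1+\sigma}+\sqrt\alpha\,e+\kappa S$ satisfies*

$$\mathbb E_k\Delta(Z+\Lambda^{-2}\mathcal M)\le C_0r^*-\tfrac12\Lambda^{-2}\mathcal A,\qquad|\Delta Z|\le C\Lambda,\qquad\mathbb E_k|\Delta Z|\le C\Lambda^2\mathcal A.\tag{20}$$

*Moreover, with probability $1-o(1)$,*

$$Z\le C_1\Lambda\mathcal M\qquad\text{for }k_0\le k\le\min\{\tau',T'\}.\tag{21}$$

*Proof.* The gradient of $|\cdot|^{1+\sigma}$ is $\sigma$-Hölder, and $|U|^\sigma\le\Lambda$. By (5), (10) and (18),

$$\mathbb E_k\Delta|U|^{1+\sigma}\le-c\alpha|U|^{1+\sigma}+C\Lambda^{-10}\mathcal A+C\,\mathbb E_k|\Delta U|^{1+\sigma}.$$

Write $\Delta U=-[D-\xi]+\overline{D-\xi}-\overline D$. If the current and stored labels of $h$ agree, then $|D_h-\xi_h|\le|x^{i(h)}-\hat x|+|z^h-\hat x|$. Otherwise $h$ is counted in $r^*$, or its old or new entry is exceptional. Hence

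$$\overline{|D-\xi|^{1+\sigma}}\le C(r^*+r'+S/q).$$

By (10), (18) and (19), both $r'$ and $|\overline D|^{1+\sigma}$ are at most $o(1)\alpha|U|^{1+\sigma}+C\Lambda^{-11}\mathcal A$. Adding the drifts of $e$ and $S$ gives

$$\mathbb E_k\Delta Z\le-c\alpha|U|^{1+\sigma}-c\sqrt\alpha\,e-(\kappa-C_0)S/q+C_0r^*+\eta\mathcal A,$$

where $C_0$ does not depend on $\kappa$. Take $\kappa=4C_0/\sigma$. Since $\alpha q\to\infty$,

$$\mathbb E_k\Delta Z\le-(1-\sigma/3)Z/q-c(\mathcal A-\mathcal M/q)+C_0r^*+\eta\mathcal A.\tag{22}$$

Add $\Lambda^{-2}(r-\mathcal M/q)$ and use (18) and (19). This proves the drift bound in (20). The increment bounds follow from (7), $|\Delta U|+|\Delta S|\le C$, $\ \mathbb E_k|\Delta U|\le Ca$ and $\mathbb E_k|\Delta S|\le r'+S/q$.

For (21), put $\Phi=\Lambda\mathcal M^{1-\sigma}$, so that $\mathcal M\le\Phi\le\Lambda\mathcal M$. We have $|\Delta\mathcal M|\le1$, $\ \mathbb E_k|\Delta\mathcal M|\le r+\mathcal M/q$ and $\mathcal M\ge\nu\to\infty$. Taylor's formula gives

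$$\mathbb E_k\Delta\Phi\ge r/2-(1-\sigma/2)\Phi/q .$$

Let $Y=\kappa'\Phi-Z$. Since $Z_{k_0}\le Cq$, a large constant $\kappa'$ makes $Y_{k_0}\ge0$. When $Y\le0$, (19) and (22) give, for large $\kappa'$,

$$\mathbb E_k\Delta Y\ge\Big(\frac{\kappa'}2-C_0\Big)r+\Big(\frac{\sigma\kappa'}6-C_0\Big)\frac{\mathcal M}q+c\Big(\mathcal A-\frac{\mathcal M}q\Big)-\eta\mathcal A\ge c\mathcal A .$$

Also $|\Delta Y|\le C\Lambda$ and $\mathbb E_k(\Delta Y)^2\le C\Lambda^3\mathcal A$. Apply Lemma 3 with $\zeta=\Lambda^{-4}$, $L=0$ and $L'=\Lambda^6$. With probability $1-o(1)$ we get $Z\le\kappa'\Phi+\Lambda^6\le C_1\Lambda\mathcal M$ throughout. ∎

We now construct a quantity that grows when the table errors are sparse. Put

$$\phi_s(t)=(|t|-s)_+,\qquad b_j=\eta(\eta^2\alpha)^j,\qquad w=\varphi^\top U.$$

Choose $\delta\in(0,1/2]$ with $2(n-\delta)\beta\ge1$, and define

$$Q_j=q\,\overline{\phi_{b_j}(\varphi^\top\xi)},\qquad X_j=\phi_{\eta b_j}(w),\qquad V=\sum_{j=0}^{n-1}(Q_j+X_j)-\delta Q_0 .$$

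An error passes along the chain $Q_0,X_0,Q_1,\dots,X_{n-1}$, whereas a new wrong label contributes to all $2n$ terms.

**Lemma 5.** *If $\overline{|\xi|}\le\eta b_n$, then $\mathbb E_k\Delta V\ge c\Lambda^{-2}r^*-C\Lambda^{-7}\mathcal A$.*

*Proof.* Write $\gtrsim$ and $\approx$ for relations that hold up to an additive error $C(\eta a+\mathcal E)$. By (18), this error is at most $C\Lambda^{-7}\mathcal A$. Put $\mathsf y_h=\varphi^\top(\xi_h-D_h)$. By (17), $\overline{\phi_\eta(\mathsf y)}\ge\Lambda^{-2}r^*/4$. It therefore suffices to prove

$$\mathbb E_k\Delta V\gtrsim\delta\,\overline{\phi_\eta(\mathsf y)}.\tag{23}$$

For any real family $(\mathsf c_h)$ and any $s>0$,

$$\mathbb E_k\phi_{2s}([\mathsf c])\ge\big(1-m\overline{|\mathsf c|}/s\big)\,\overline{\phi_{3ms}(\mathsf c)}.\tag{24}$$

To see this, consider the disjoint events on which agent $i$ alone samples a value of modulus above $s$. On the $i$th event, $\phi_{2s}([\mathsf c])\ge\frac1m\phi_{3ms}(\mathsf c_{t^i_k})$. Independence and Markov's inequality give (24).

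*Case 1: $|u|+\overline{|D|}<b_n$.* For every $j<n$ we have $|w|+|\overline\xi|\le\eta b_j$ and $\overline{|\mathsf y|}\le2\eta^2b_j$. Thus $X_j=0$, and by (5) its next value is at least $\phi_{2\eta b_j}([\mathsf y])$. By (24),

$$\mathbb E_k\Delta X_j\gtrsim\overline{\phi_{3m\eta b_j}(\mathsf y)}.$$

For each $h$,

$$\phi_{b_j}(\varphi^\top\xi_h)-\phi_{b_j}(\varphi^\top D_h)\le|\mathsf y_h|\,1\{|\varphi^\top\xi_h|>b_j\}\le\phi_{3m\eta b_j}(\mathsf y_h)+3m\eta|\xi_h| .$$

So (6) gives $\mathbb E_k\Delta Q_j\gtrsim-\overline{\phi_{3m\eta b_j}(\mathsf y)}$. In $V$ these lower bounds cancel, except for $\delta\,\overline{\phi_{3m\eta^2}(\mathsf y)}$. This proves (23).

*Case 2: $|u|+\overline{|D|}\ge b_n$.* Now $\overline{|\xi|}\le\eta a$. Every $\phi_s$ is 1-Lipschitz. By (10), we may therefore replace $\xi$ by $0$ and $\varphi^\top D_h$ by $\mathsf u_h-\mathsf J_h$, within the allowed error. Here $\mathsf u_h=\varphi^\top\hat\Pi_hu$ and $\mathsf J_h=\varphi^\top J_h$.

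Put $\ell=\varphi^\top Au$. Lemma 1 and $B\varphi=\beta A\varphi$ give

$$\overline{\mathsf u}\approx\ell,\qquad\overline{\mathsf J}\approx\beta\ell,\qquad|\mathsf u_h|\le2\eta^3,\qquad\overline{1\{\mathsf J\ne0\}}\le C(|u|+\omega)\le C\eta^3 .$$

Let $I_j=1\{|w|>\eta b_j\}$ and $I_{-1}=0$. For each $h$,

$$\phi_{b_j}(\mathsf u_h-\mathsf J_h)\ge\phi_{b_j}(\mathsf u_h)+|\mathsf J_h|-3\eta\,1\{\mathsf J_h\ne0\}.$$

If $I_{j-1}=1$, then $b_j<\eta\alpha|w|\le\eta|u|$. Hence (6) and Jensen's inequality give

$$\mathbb E_k\Delta Q_j\gtrsim\overline{|\mathsf J|}+|\ell|I_{j-1}.\tag{25}$$

If $I_j=1$, convexity gives $\mathbb E_k\Delta X_j\gtrsim-(1-\beta)|\ell|$. If $I_j=0$, then $X_j=0$, and (24) gives

$$\mathbb E_k\Delta X_j\gtrsim\mathbb E_k\phi_{2\eta}([\mathsf J])\gtrsim\overline{|\mathsf J|}\gtrsim\beta|\ell| .$$

In both cases,

$$\mathbb E_k\Delta X_j\gtrsim\beta|\ell|-|\ell|I_j.\tag{26}$$

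The indicators in (25) and (26) telescope, leaving

$$\mathbb E_k\Delta V\gtrsim(n-\delta)\overline{|\mathsf J|}+(n\beta-1)|\ell|\gtrsim\delta\,\overline{|\mathsf J|}+\big(2(n-\delta)\beta-1\big)|\ell|\ge\delta\,\overline{|\mathsf J|}.$$

Finally, $\overline{|\mathsf J|}\ge\overline{\phi_\eta(\mathsf u-\mathsf J)}\approx\overline{\phi_\eta(\mathsf y)}$, which proves (23). ∎

**Theorem 2.** *Let Assumptions 1–4 hold, and let $n$ be an integer with $2n\beta>1$ and $n\theta<1$. For every $\varepsilon>0$ there is $\sigma>0$ such that, for good data and with probability $1-o(1)$,*

$$M_k\ge q^{1-\varepsilon}\alpha^n\qquad\text{for all }q\le k\le\exp(q^\sigma).$$

*Moreover, $R_k\ge q^{-\varepsilon}\alpha^n$ for $q\log q\le k\le\exp(q^\sigma)$.*

*Proof.* Take $\sigma$ as above, with $(16n+27)\sigma\le\varepsilon$, and put

$$Y=V-\Lambda^{-4}(Z+\Lambda^{-2}\mathcal M).$$

The definition of a visible entry gives $V\ge Q_0/2\ge\Lambda^{-2}\mathcal M/8$. As in (18), for $k\le\tau'$,

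$$V\le C\big(|U|+q\overline{|\xi|}\big)\le C\Lambda(Z+\mathcal M).$$

At any such time where $Z\le C_1\Lambda\mathcal M$, we therefore have

$$\Lambda^{-3}\mathcal M\le Y\le\Lambda^3\mathcal M,\qquad q\overline{|\xi|}\le\Lambda^3\mathcal M\le\Lambda^6Y.\tag{27}$$

Let $\tau^*$ be the smaller of $\tau'$ and the first time at which $Z>C_1\Lambda\mathcal M$. Put $L=\Lambda^4\nu=\Lambda^{-6}q\eta b_n$. By (27), $Y_{k_0}\ge L$.

If $k<\tau^*$ and $Y_k\le L$, then (27) gives $\overline{|\xi|}\le\eta b_n$. Lemmas 4 and 5 then yield

$$\mathbb E_k\Delta Y\ge(c\Lambda^{-2}-C_0\Lambda^{-4})r^*+\big(\tfrac12\Lambda^{-6}-C\Lambda^{-7}\big)\mathcal A\ge\tfrac14\Lambda^{-6}\mathcal A .$$

We have $|\Delta V|\le C$ and $\mathbb E_k|\Delta V|\le Ca$. With (18)–(20), this gives $|\Delta Y|\le C$ and $\mathbb E_k(\Delta Y)^2\le C\Lambda\mathcal A$. So Lemma 3 applies with $\zeta=\Lambda^{-8}$ and $L'=L/2$.

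With probability $1-o(1)$, three statements now hold together: $\tau>T'$, the bound (21), and $Y\ge L/2$ up to time $\min\{\tau',T'\}$. At that time, (27) gives $\mathcal M\ge\Lambda\nu/2>\nu$. Hence $\tau'>T'$, and $M_k\ge\mathcal M_k\ge\nu$ for $k_0\le k\le T'$.

In particular, $\mathbb EM_k\ge\nu/2$. Since $\nu\ge\Lambda^{20}$, (11) gives $R_k\ge c\nu/q$ for $q\log q\le k\le T'$. ∎

For scalar quantization $\bar\beta=\beta$, so the two theorems meet.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold with $d=1$, and let the density be positive at the cell boundaries. Suppose that $1/(2\beta)$ is not an integer, and put*

$$n=\Big\lceil\frac1{2\beta}\Big\rceil .$$

*With probability tending to one over the data, the following hold for every allocation and all $Cq\log q\le k\le\exp(q^{o(1)})$.*

- *If $\theta<1/n$, then $R_k=\alpha^{n+o(1)}$ and $\mathbb EM_k=q^{1-n\theta+o(1)}$.*
- *If $\theta\ge1/n$, then $R_k=O((\log q)/q)$ and $\mathbb EM_k=O(\log q)$.*

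**Remark 1.** In any dimension and for small $\theta$, Theorems 1 and 2 with (2) place the exponent between $\lceil1/(2\sqrt{2Kd}\,\beta)\rceil$ and $\lfloor1/(2\beta)\rfloor+1$.

**Remark 2.** The floor does not come from the choice of $\hat x$. By (4) and Lemma 1, any $x$ in the $\epsilon_0$-ball with $\overline{G(x)}=0$ satisfies $|x-\hat x|=O(\omega)$. Its labels differ from those of $\hat x$ at only $O(\log q)$ points.

**Remark 3.** DIGing has no such floor. Its iterates stay in the ball by the proof of Lemma 2, and (7) and (10) become

$$|u_{k+1}|\le(1-c\alpha)|u_k|+C\alpha(\alpha e_k+\omega),\qquad e_{k+1}\le(1-c)e_k+C(|u_k|+\omega).$$

Thus $|u|+\alpha^{3/2}e$ contracts by a factor $1-c\alpha$, up to an additive term $C\alpha\omega$. This gives $|u_k|=O(\omega)$ for $k\ge k_0/2$, and then $e_k=O(\omega)$ for $k\ge k_0$. The residual of DIGing is therefore $O((\log q)/q)$ from time $k_0$ on, for every $\theta$.

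## V. Examples

The values in this section are exact evaluations of Corollary 1. No simulations are reported.

### A. Two Symmetric Clusters

For an even density on the line and $K=2$, the symmetric centers are $\pm\int|p|\,dP$, and $\beta=2\rho(0)\int|p|\,dP$. Take $\rho(p)=s/2+(1-s)|p|$ on $[-1,1]$, with $0<s\le2$. A smaller $s$ gives a deeper valley between the clusters, and $\beta=s(4-s)/6$.

| $s$ | $\beta$ | Residual floor | Critical step-size |
|---|---|---|---|
| $2$ | $2/3$ | $\alpha^{1+o(1)}$ | floor present for all $\theta<1$ |
| $1/2$ | $7/24$ | $\alpha^{2+o(1)}$ | $q^{-1/2}$ |
| $1/3$ | $11/54$ | $\alpha^{3+o(1)}$ | $q^{-1/3}$ |
| $1/4$ | $5/32$ | $\alpha^{4+o(1)}$ | $q^{-1/4}$ |

### B. Uniform Quantization

For the uniform density on an interval, $A^{-1}B$ is one quarter of the signless Laplacian of a path with $K$ vertices. Hence $\beta=\cos^2(\pi/(2K))$, which exceeds $1/2$ for $K\ge3$. For every $\theta<1$, S-DIGing then keeps $q^{1-\theta+o(1)}$ wrong labels in expectation, while DIGing mislabels only $O(\log q)$ points.

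## VI. Conclusion

This paper bounded the accuracy of S-DIGing on large K-means problems from both sides. The gradient table contracts squared errors but preserves sparse absolute errors, and label changes are driven by the latter. The result is a residual floor whose exponent on the line is $\lceil1/(2\beta)\rceil$, for any fixed connected network.

The results are local and asymptotic in $q$, and the lower bound does not exclude convergence after a stretched-exponential time. We have not determined the exact exponent for $d\ge2$ or for integer values of $1/(2\beta)$. Nor have we shown that the last $O(\log q)$ labels settle below the critical step-size. Networks whose spectral gap is comparable to $\alpha$ are also left for future work.
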